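# When Can Attributes Be Traded for Chains?

Claude

*Autonomous unpublished manuscript*

# Deciding Equations with Unknown Bases in Free Groups

## Abstract

When attributes are interpreted as bijections, a conjunction of same-as equalities amounts to a finitely generated subgroup of a free group, and a reversible translation of attributes into chains amounts to an automorphism. Looking for such a translation leads to equations in which some unknowns must form a basis. We show that solvability of these systems is decidable in every finite rank. A system may contain equations, inequations, rational constraints, any number of unnegated basis constraints, and constraints placing an unknown in the subgroup generated by part of an unknown basis. In particular, one can decide whether an automorphism sends a given word into a given finitely generated subgroup, or to a positive word. To our knowledge, both questions were open in rank at least three. The proof gives no complexity bound.

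## 1. Introduction

In Description Logics, the same-as equality $u\downarrow v$ says that two chains of attributes lead to the same object. Küsters and Borgida (2001) studied the language $\mathcal S$ of conjunctions of such equalities. They found that its behaviour depends on what kind of function an attribute is: least common subsumers always exist for partial functions, but may fail to exist for total ones. As they point out, this is a statement about finitely generated right congruences. We follow that algebraic reading to a third kind of attribute.

### 1.1 Bijective Attributes

Suppose that attributes are bijections and that chains may use their inverses. Chains are then elements of the free group $F$ on the attributes. To a description $C=u_1\downarrow v_1\sqcap\dots\sqcap u_r\downarrow v_r$ associate the subgroup $F_C$ generated by the $u_iv_i^{-1}$. Then
$$C\sqsubseteq u\downarrow v\quad\text{iff}\quad uv^{-1}\in F_C .$$
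Indeed, the chains fixing an individual form a subgroup, and the cosets of $F_C$ provide a countermodel. Least common subsumers are intersections of subgroups, and they exist by the theorem of Howson (1954).

A harder question arises when two vocabularies are compared. For the integration of knowledge bases, Borgida and Küsters (1999) consider mappings that relate role chains. For example, one designer may use `east` and `north`, while another uses `east` and an attribute `diagonal` standing for `north ∘ east`. Nothing is lost, because `north` can be recovered. Call a translation $\varphi$ of attributes into chains *reversible* if another translation undoes it. Is there a reversible $\varphi$ with $C\sqsubseteq\varphi(D)$? Here the images of the attributes are unknowns that must form a basis of $F$.

### 1.2 Equations and Automorphisms

Makanin (1982) showed that equations in free groups are decidable, and Diekert, Gutiérrez, and Hagenah (2005) added rational constraints. Whitehead (1936) showed how to decide whether an automorphism takes one word to another, and Gersten (1984) did the same for finitely generated subgroups.

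Our question combines the two kinds of condition. Silva and Weil (2010) showed that in rank two one can decide whether an automorphism takes a word into a rational set. In that rank, bases can be described by a commutator equation. In arbitrary rank, Clifford and Goldstein (2010) decided whether a finitely generated subgroup contains a primitive element, i.e., a member of a basis. Goldstein (2006) decided in rank two whether a word is *potentially positive*, i.e., has an automorphic image without inverse letters. The general subgroup and positivity questions appear in the problem list of Baumslag, Myasnikov, and Shpilrain (2002, online version).

### 1.3 New Results

**Definition 1** *Let $F$ be free of rank $n$. A* system *is a finite conjunction of conditions of the following forms on unknowns ranging over $F$:*

1. *equations $W=1$ and inequations $W\neq1$, where $W$ is a word in the unknowns and the generators;*
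2. *rational constraints $X\in R$, where $R\subseteq F$ is given by a finite automaton;*
3. *basis constraints "$(X_1,\dots,X_n)$ is a basis of $F$";*
4. *factor constraints $X\in\langle X_1,\dots,X_k\rangle$, where $k\le n$ and $(X_1,\dots,X_n)$ is subject to a basis constraint.*

**Theorem 1** *It is decidable, given $n$ and a system, whether the system has a solution.*

**Corollary 1** *The following problems are decidable in every finite rank.*

1. *Given words $w_i$ and rational sets $R_i$, is there an automorphism $\varphi$ with $\varphi(w_i)\in R_i$ for all $i$? This includes the subgroup and positivity questions above.*
2. *For bijective attributes, is there a reversible translation satisfying finitely many given conditions $C\sqsubseteq\varphi(D)$ and $C'\not\sqsubseteq\varphi(D')$ between $\mathcal S$-descriptions?*
3. *Does a system of equations have a solution in which specified unknowns are primitive?*
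4. *For $n\geq3$, are two given vertices of the free factor graph at distance at most $d$? The vertices are the conjugacy classes of proper nontrivial free factors, and adjacency is inclusion up to conjugacy.*

**Proof.** An automorphism is an unknown basis, and $\varphi(w_i)$ is a word in its members. Finitely generated subgroups, their complements, and the set of positive words are rational (Benois, 1969). This gives 1 and 2, and 3 is immediate. For 4, guess the ranks of the factors along the path and the directions of the inclusions. Use one unknown basis per factor, factor constraints for the inclusions, and conjugacy equations at the two ends. □

The proof shortens a hypothetical minimal solution, in the manner of Rips and Sela (1994). Dahmani and Guirardel (2010) used such arguments for equations with rational constraints. The additional difficulty here is that no bounded set of equations witnesses that a tuple is a basis, and several bases may overlap.

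We also borrow other ideas. Our use of marker words is close to that of Plandowski (2004). The decomposition in Section 3 is modelled on that of Levitt (1994). Lemma 2 is related to the rigidity of laminations found by Bestvina, Feighn, and Handel (1997). For the use of nonstandard models to obtain bounds, see van den Dries and Schmidt (1984).

Section 2 reduces Theorem 1 to a shortening statement. Section 3 replaces basis constraints by more local conditions. Section 4 gives a criterion for a modified solution to be a solution, and Section 5 constructs the modification.

## 2. Formal Preliminaries

We identify elements of $F$ with reduced words. A *subword* is a contiguous part of a word. A word is *unbordered* if no proper nonempty prefix is also a suffix. Edges of labelled graphs can be crossed in both directions, with inverse labels.

### 2.1 Known Results

We use the following facts.

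- **(K1)** Repeatedly identifying edges with the same origin and the same letter turns a finite connected graph into its *complete folding*. This is a subgraph of the Schreier graph of the subgroup read along loops at the root (Stallings, 1983). The *Stallings graph* of a subgroup is the union of the reduced loops at the root of its Schreier graph. Free factors are closed under taking roots, and are free factors of every subgroup containing them. Any $n$ generators of $F$ form a basis, and $F$ embeds in $SL_2(\mathbb Z)$ (Lyndon & Schupp, 1977).
- **(K2)** Suppose that words of total length $\ell$ freely generate a subgroup. The path in the Cayley tree spelled by a reduced product of them, and each of its subpaths, stays within distance $\ell$ of the geodesic between its ends (Gaboriau, Jaeger, Levitt, & Lustig, 1998).
- **(K3)** A basis of a free factor of total length $\ell$ extends to a basis of $F$ by words of length at most $2\ell+1$. This holds because a complement can be obtained by identifying pairs of vertices of the Stallings graph and adding the missing letters (Silva & Weil, 2008).
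- **(K4)** A word with least period $P$ has a *critical factorization* $y_1y_2$: no nonempty word shorter than $P$ is both suffix-comparable with $y_1$ and prefix-comparable with $y_2$. A nonempty word that is not a proper power has an unbordered cyclic permutation (Lothaire, 1983).
- **(K5)** If the longest unbordered subword of $w$ has length $r$ and $|w|\geq4r$, then $w$ has period $r$ (Duval, 1982).

We also need Imanishi's theorem (Gaboriau, Levitt, & Paulin, 1994, Theorem 3.1).

- **(K6)** Consider finitely many partial isometries between subintervals of a finite union of compact real intervals. After finitely many points are removed, including the ends of the domains and ranges, the rest splits into finitely many invariant sets, each a finite union of open intervals. Each set is either a *finite family*, whose intervals are carried isometrically onto one another, or a *minimal component*, in which every orbit is dense.

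### 2.2 Nonstandard Solutions

Fix a system $\Sigma$. By adding unknowns, we may assume that its inequations are expressed by rational constraints. Choose a morphism from words to a finite monoid, and call the image of a word its *type*. We arrange that the type of $w$ determines:

- whether $w$ is reduced, and whether it is empty;
- its first and last letters, and the type of $w^{-1}$;
- which rational constraints it satisfies, when it is reduced (Benois, 1969).

Let $\mathsf T$ be Peano arithmetic together with (K1)–(K5) and the correctness of the folding tests for bases and membership. These are finitely many true arithmetical sentences.

**Lemma 1** *Suppose that in every $\aleph_1$-saturated model of $\mathsf T$, every solvable standard system has a solution of standard length. Then Theorem 1 holds.*

**Proof.** A solution of standard length is a real solution, since it can be checked by a computation. So if $\Sigma$ is unsolvable, it is unsolvable in all these models, and hence in all models of $\mathsf T$. By the completeness theorem, $\mathsf T$ proves this. We search in parallel for a solution and for such a proof. □

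From now on, fix such a model $\mathfrak M$ and a solution of $\Sigma$ in $\mathfrak M$ of least total length $N$. We assume that $N$ is nonstandard and construct a shorter solution. The values of the unknowns are called *solution words*.

Words and paths may now have nonstandard length, and $\mathbb F$ denotes the free group of $\mathfrak M$. "Finite" retains its real meaning. We write $\langle\cdot\rangle$ for generation by finite products, and $\langle\cdot\rangle^*$ for generation inside $\mathfrak M$.

Let $\|w\|$ be the standard part of $|w|/N$. A word is *short* if $\|w\|=0$, and *long* otherwise. The short words form a group $I$. Let $\Gamma$ be the group generated by $I$ and the subwords of the solution words.

Suppose a set of words is closed under inverses and subwords. Then every element of the group it generates is a concatenation, without cancellation, of finitely many members of the set. That group is therefore closed under subwords too. In particular, this applies to $\Gamma$.

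With the distance $\|g^{-1}h\|$, the set $T=\Gamma/I$ is a real tree on which $\Gamma$ acts. We denote its base point by $o$.

A *diagram* is a finite set $\mathcal X\subset\Gamma$ with finitely many true relations $X_1^{\pm1}X_2^{\pm1}X_3^{\pm1}=1$, called *triangles*. Any finite set of relations in $\Gamma$ can be expressed by a diagram, by adding partial products.

## 3. Characterizing Basis Constraints

In this section we replace basis and factor constraints by finitely many equations, memberships in fixed subgroups, and conditions on objects called simple frames.

### 3.1 Frames

A *small factor* is a nontrivial free factor of $\mathbb F$, in the sense of $\mathfrak M$, that has a basis of short words.

**Definition 2** *A* frame *is a tuple $\mathcal G=(B_1,\dots,B_k;\,g_1,\dots,g_k;\,x_1,\dots,x_m)$ of small factors $B_i$ and* entries *$g_i,x_j\in\Gamma$. The $x_j$, together with bases of the $g_iB_ig_i^{-1}$, must form part of a basis of $\mathbb F$. The* complexity *of $\mathcal G$ is $c=k+2m$. We put*
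$$K(\mathcal G)=\langle x_j,\ g_iB_ig_i^{-1}\rangle^*,\qquad H(\mathcal G)=\langle x_j,\ g_i(B_i\cap\Gamma)g_i^{-1}\rangle .$$
*The tree $Y(\mathcal G)$ is the convex hull in $T$ of the $H(\mathcal G)$-orbits of $o$ and of the $g_io$.*

We omit $\mathcal G$ when it is clear. Note that $H$ is the free product of the indicated groups. The tree of the frame $(B;1;)$ is denoted by $T_B$.

Two frames are *equivalent* if they have the same $B_i$, the same $H$, and the same cosets $Hg_i$. They then have the same $K$, $Y$, and $c$. The *conjugate* of a frame by $v\in\Gamma$ has entries $v^{-1}g_i$ and $v^{-1}x_jv$. A *subframe* is obtained by passing to an equivalent frame, deleting any number of the $x_j$ and of the pairs $(B_i,g_i)$, and conjugating. This relation is transitive.

A frame is *dense* if for every real $\varepsilon>0$ it has an equivalent frame all of whose entries satisfy $\|\cdot\|<\varepsilon$. If a nonempty frame is dense, then a shortest basis of $K$ is short, so $K$ is a small factor.

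**Lemma 2** *Let $\mathcal G$ be dense and $g\in\Gamma$. If $gY\cap Y$ contains a nondegenerate arc, then $g\in H$.*

**Proof.** By density, the points $hg_io$ are limits of points of $Ho$. Hence there are $h_1,\dots,h_4\in H$ such that the geodesics $[h_1,h_2]$ and $g[h_3,h_4]$ in the Cayley tree share a long segment $J$. By density and (K3), there is a basis of $\mathbb F$ of total length $\ell<|J|/4$ that consists of the generators of an equivalent frame and a short complement of $K$.

Consider the two geodesics with the same ends in the Cayley tree of this basis. Suppose they are disjoint, and let $a$ be a vertex on the bridge between them. Each end of $J$ has a preimage on both geodesics, and the path between these preimages passes through $a$. By (K2), $a$ is within distance $\ell$ of both ends of $J$, which is impossible. So the geodesics share a vertex.

Every vertex of the new geodesic from $h_1$ to $h_2$ belongs to $H$. To see this, write $b\in B_i\cap\Gamma$ in the short basis of $B_i$. By (K2), each partial product is at short distance from a prefix of $b$, and so lies in $B_i\cap\Gamma$. Likewise, every vertex of the other geodesic belongs to $gH$. Thus $g\in H$. □

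### 3.2 Graphs for Frames

We consider finite connected rooted graphs whose edges carry words of $\Gamma$, possibly empty. The *volume* of a graph is the sum of $\|\cdot\|$ over its edges. For folding, an edge is regarded as the path that spells its label, and edges with empty label are contracted.

The Stallings graph $S_i$ of a small factor $B_i$ has finitely many edges in this sense, all short. Let $s_i$ be its root, and let $S$ be the disjoint union of the $S_i$. In a graph containing $S$, a path is *tame* if it is a finite concatenation of edges and of reduced paths in $S$ with labels in $\Gamma$.

**Definition 3** *A graph $G\supseteq S$ is a* graph for $\mathcal G$ *if reading labels is injective on its fundamental group in $\mathfrak M$, the labels of the tame loops at the root form $H$, and the labels of the tame paths from the root to $s_i$ form $Hg_i$.*

The *initial graph* for $\mathcal G$ has loops $x_j$ at the root and edges $g_i$ from the root to the $s_i$. Conversely, in any graph for $\mathcal G$, a spanning tree extending spanning trees of the $S_i$ determines an equivalent frame. Its entries have $\|\cdot\|$ at most twice the volume. In the same way, a connected subgraph that contains every $S_i$ it meets is a graph for a subframe.

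A frame with $k\geq1$ is *centered* if $g_1=1$. A frame with $k=0$ is *centered* if its entries are short or $H$ contains a long cyclically reduced word.

**Lemma 3** *Every frame has a centered conjugate. If $\mathcal G$ is centered and has a long entry, then every graph for a conjugate of $\mathcal G$ becomes a graph for $\mathcal G$ by moving the root. Hence a centered frame is dense if its conjugates have graphs of arbitrarily small volume.*

**Proof.** If $k\geq1$, conjugate by $g_1$ and move the root to $s_1$.

Let $k=0$. A finitely generated group acting on a real tree either fixes a point or contains an element without a fixed point. These cases give the two kinds of centered conjugate.

Now let $h\in H$ be long and cyclically reduced, and take a graph for the conjugate by $v$. For a large standard $r$, the geodesic from $h^{-r}v$ to $h^rv$ passes through $1$. So a tame loop with label $v^{-1}h^{2r}v$ has an initial part with label $v^{-1}h^r$. Its end is the required root. □

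**Lemma 4** *Suppose that $\mathcal G$ has no dense subframe of complexity at least two. Then the complete folding of any graph for $\mathcal G$ is a graph for $\mathcal G$, and every reduced path in it with label in $\Gamma$ is tame. In particular, $H=K\cap\Gamma$.*

**Proof.** In a graph for $\mathcal G$, the short edges outside $S$ contain no cycle and no path joining two points of $S$. Either would give a dense subframe of complexity at least two. In a folded graph, a reduced path with label in $\Gamma$ crosses long edges only finitely often. Between two such crossings it visits $S$ at most once. It is therefore tame.

It suffices to find one folded graph for a conjugate of $\mathcal G$. That gives $H=K\cap\Gamma$. Inside the Schreier graph of $K$, every other complete folding differs from this graph only by finitely many hanging arcs with labels in $\Gamma$, and it contains the same copy of $S$.

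We use induction on $c$, the case $c\le1$ being clear. Let $c\geq2$, and let $\nu$ be the infimum of the volumes of graphs for conjugates of $\mathcal G$. By Lemma 3, $\nu>0$. Choose such a graph of volume less than $\nu+\nu/(6c)$. After removing hanging trees and unnecessary vertices of degree two, it has at most $3c$ edges outside $S$. One of them, $e$, satisfies $\|e\|\geq\nu/(3c)$.

Cut $e$ at its midpoint. The resulting components are graphs for subframes of smaller complexity. Fold them completely, and join the two cut ends by an edge with empty label. By induction, this is again a graph for the same conjugate. Less than $\|e\|/2$ of the volume has therefore been lost.

Each elementary fold removes one letter, and it shortens a hanging path by at most one letter. So both cut ends are still tips of hanging paths, with their original last letters. Contracting the empty edge gives a folded graph. □

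### 3.3 Replacing the Constraints

A frame is *simple* if it is dense and centered, has complexity $c\geq2$, and has no dense subframe of complexity between $2$ and $c-1$. For a map $\alpha$ defined on the entries of $\mathcal G$, put
$$K_\alpha(\mathcal G)=\langle\alpha(x_j),\ \alpha(g_i)B_i\alpha(g_i)^{-1}\rangle^* .$$

**Proposition 1** *There exist*

- *a diagram $\mathcal X_0$ containing the letters and the solution words,*
- *a finite list of true memberships $b\in B$, with $b\in\mathcal X_0$ and $B$ a small factor, and*
- *a finite list of simple frames with entries in $\mathcal X_0$,*

*with the following property. Let $\alpha:\mathcal X_0\to\mathbb F$ fix the letters and preserve triangles and types. Suppose that $\alpha(b)\in B$ for each listed membership and $K(\mathcal G)\subseteq K_\alpha(\mathcal G)$ for each listed frame. Then $\alpha$ maps the solution words to a solution of $\Sigma$.*

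**Proof.** Include the equations of $\Sigma$ in the diagram. Rational constraints are preserved along with types. By (K1), the remaining constraints will hold if we preserve finitely many statements $y\in\langle x_1,\dots,x_m\rangle^*$, where $y$ is a letter or a solution word and the $x_j$ are part of a basis.

For each such statement, start with the frame $\mathcal F=(;;x_1,\dots,x_m)$. As long as $\mathcal F$ has a dense subframe of complexity at least two, choose one of least complexity. By Lemma 3 it has a simple conjugate $\mathcal G$, which we add to the list. Pass to an equivalent frame in which this subframe appears as a subtuple, and let $v$ conjugate that subtuple to $\mathcal G$. Replace the subtuple by the single pair $(K(\mathcal G),v)$. The new frame $\mathcal F'$ has smaller complexity.

The entries of the equivalent frame are finite products of the old entries and of elements $b\in B_i\cap\Gamma$, of the form prescribed by $H$ and $Hg_i$. Record these products and the conjugation by $v$ in the diagram, and list the memberships $b\in B_i$. The assumptions on $\alpha$ then give $K_\alpha(\mathcal F')\subseteq K_\alpha(\mathcal F)$.

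When the process stops, Lemma 4 gives $y\in H(\mathcal F)$. Recording this product as well ensures that $\alpha(y)\in K_\alpha(\mathcal F)$. □

## 4. Modifying a Solution

A small factor of one frame may contain long subwords of the entries of another. We first choose the words that will be left unchanged, so that such interference does no harm.

### 4.1 Essential Words

For a set $\mathcal B$ of small factors occurring in the listed frames, consider the group generated by $I$ and the groups $B\cap\Gamma$ with $B\in\mathcal B$. Every subword of an element of $B$ lies in $IBI$, so this group is closed under subwords. For $\mathcal B=\emptyset$ it is a proper subgroup of $\Gamma$.

Let $\Delta$ be maximal among the proper subgroups of this form. Words in $\Delta$ are *inessential*, and the other words of $\Gamma$ are *essential*. Some solution word is essential.

A listed frame is *passive* if $K$ is generated in $\mathfrak M$ by finitely many elements of $H\cap\Delta$. Otherwise it is *active*.

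**Lemma 5** *In an active frame, $B_i\cap\Gamma\subseteq\Delta$ for every $i$, and some entry is essential.*

**Proof.** Suppose that $B_i\cap\Gamma\not\subseteq\Delta$. By maximality, these two groups generate $\Gamma$. So each entry can be written as
$$w=a_0b_1a_1\cdots b_ra_r ,$$
where $a_s\in\Delta$, the $b_s\in B_i\cap\Gamma$ are long, and only short cancellations occur.

Let $p_s$ be the product preceding $b_s$. The tree $p_sT_{B_i}\subseteq p_sg_i^{-1}Y$ shares an arc with $[o,wo]\subseteq Y$. By Lemma 2, $p_s\in Hg_i$. Put $c_s=a_0\cdots a_{s-1}$ and $w'=a_0\cdots a_r$. Induction on $s$ gives $c_s\in\Delta\cap Hg_i$, and
$$w=(c_1b_1c_1^{-1})\cdots(c_rb_rc_r^{-1})\,w',\qquad w'\in\Delta\cap Hw .$$

Thus $K$ is generated by the $x_j'$, the $g_l'B_lg_l'^{-1}$, and finitely many groups $c_sB_ic_s^{-1}$. Taking short bases of the small factors shows that the frame is passive. This proves the first claim. If all entries were inessential, we would now have $H\subseteq\Delta$, and the frame would again be passive. □

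For each passive frame, enlarge $\mathcal X_0$ and the list of memberships to record its inessential generators as elements of $H$.

Let $\mathcal X\supseteq\mathcal X_0$ be a diagram. A map $\alpha:\mathcal X\to\Gamma$ is *admissible* if it fixes the inessential members of $\mathcal X$ and preserves triangles, types, and the listed memberships. An admissible map satisfies $K\subseteq K_\alpha$ for every passive frame. Only the active frames remain to be checked.

### 4.2 A Criterion for Active Frames

Let $\mathcal Y$ consist of the trees of the active frames and the trees $T_B$ of the listed memberships. A word $w$ is *readable in* $Y\in\mathcal Y$ if some $\Gamma$-translate of $[o,wo]$ lies in $Y$. Lemma 2 gives a gluing rule:

> A word is readable in $Y$ if it is covered by a finite sequence of subwords readable in $Y$, with consecutive ones having a long overlap.

**Definition 4** *A word $w'\in\Gamma$ is a* variant *of $w$ if $w'=w$, or if the two words have the same type, a long common prefix, and a long common suffix, and $w'$ is readable in every $Y\in\mathcal Y$ in which $w$ is readable.*

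**Lemma 6** *Let $Y\in\mathcal Y$, and let $H$ be the group of its frame. If $[o,wo]\subseteq Y$ and $w'$ is a variant of $w$, then $w'\in Hw$.*

**Proof.** Suppose $w'\neq w$. Some translate of $Y$ contains $[o,w'o]$. It meets $Y$ along the common prefix, so it equals $Y$ by Lemma 2. The element $w'w^{-1}$ carries a final arc of $[o,wo]$ to a final arc of $[o,w'o]$. Apply Lemma 2 again. □

A diagram $\mathcal X$ is *saturated* if every map $\alpha:\mathcal X\to\Gamma$ that preserves triangles and fixes the inessential members extends to a homomorphism $\bar\alpha:\langle\Delta,\mathcal X\rangle\to\Gamma$ fixing $\Delta$.

Every diagram extends to a saturated one, by the usual argument (Guba, 1986). The group $\mathbb F$ embeds in $SL_2$ over the field of fractions of the integers of $\mathfrak M$. By Hilbert's basis theorem, the relations of $\mathcal X$ with coefficients in $\Delta$ have the same solutions as a finite subset of them. Add this subset, its coefficients, and its partial products. The group $\langle\Delta,\mathcal X\rangle$ does not change.

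**Proposition 2** *Let $\mathcal X\supseteq\mathcal X_0$ be saturated. Let $\alpha:\mathcal X\to\Gamma$ preserve triangles, fix the inessential members, and send each member to a variant of itself. Suppose that each entry $X$ of an active frame has a variant $X^\circ\in\langle\Delta,\mathcal X\rangle$ with $\bar\alpha(X^\circ)=X$. Then $\alpha$ gives a solution of $\Sigma$.*

**Proof.** Lemma 6, applied to the trees $T_B$, shows that $\alpha$ is admissible. For an active frame, the same lemma gives $x_j^\circ\in H$ and $g_i^\circ\in Hg_i$. By Lemma 5, $\bar\alpha$ fixes each $B_i\cap\Gamma$, so $\bar\alpha(H)\subseteq K_\alpha$. Therefore $x_j\in K_\alpha$ and $g_i\in K_\alpha\,\alpha(g_i)$. Hence $K\subseteq K_\alpha$, and Proposition 1 applies. □

## 5. Shortening the Solution

Regard the members of a diagram as disjoint segments. The three sides of a triangle form a tripod, and each leg of the tripod identifies end parts of two sides. We call these identifications *bands*. The points at which the center of the tripod lies on the sides are *cuts*. An occurrence of a subword *straddles* a cut if the cut lies in its interior.

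Taking standard parts turns the bands into partial isometries, to which (K6) applies. An interval determines a subword up to short ends, so it makes sense to call an interval essential.

A word is *periodic* if it is long and has a short period. We distinguish four cases.

### 5.1 Essential Periodic Words

Suppose that some essential word is periodic. Let $p$ be a shortest word of whose powers it is a subword. A *run* is a maximal long subword that occurs in a power of $p$ or of $p^{-1}$. Distinct runs have short overlaps. Every run is essential, because finitely many copies of its subwords make up the given word. By the definition of $\Gamma$, some solution word contains a run.

No entry of an active frame contains a run. Otherwise, shifting the run and applying Lemma 2 would give $gpg^{-1},gp^rg^{-1}\in H$ for some $g$ and some long $p^r$. These commuting elements lie in no cyclic group, because $r$ is nonstandard. In the free product $H$, they are therefore conjugate into some $B_i\cap\Gamma$. An element of that group would contain a cyclic permutation of $p^r$, contrary to Lemma 5.

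Take a saturated diagram $\mathcal X\supseteq\mathcal X_0$. Let $L$ be the finite set of values $\|R\|$, where $R$ is one of the following:

- a chosen run in a solution word;
- a run that straddles a cut;
- a long part into which that cut divides such a run.

The rational linear relations among these positive reals have a positive rational solution. So there is a map $\delta$ from $L$ to the positive integers that respects all these relations. Scale it so that its values are divisible by the factorial of the number of types.

Define $\alpha$ by deleting $\delta(\|R\|)$ periods from every run $R$ with $\|R\|\in L$. This preserves types. By additivity of $\delta$, applying the operation to a side of a tripod is the same as applying it to the two legs. So triangles are preserved. The gluing rule shows that $\alpha(X)$ is a variant of $X$. Inessential words and the entries of active frames are fixed. Proposition 2, with $X^\circ=X$, gives a shorter solution.

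*From now on, no essential word is periodic.*

### 5.2 Essential Minimal Components

Suppose that some diagram has a minimal component $U$ with an essential interval.

We claim that every long subword lying in $U$ is essential. Suppose one is not. By density of orbits, every point of $U$ has a neighborhood that bands carry into this subword. The same holds for a one-sided neighborhood at an end of an interval of $U$. Indeed, its germ has infinitely many images, since nearby orbits are infinite, and so one image is based inside $U$. By compactness, every interval of $U$ is then a finite product of inessential words, a contradiction.

A word meeting $U$ is a concatenation of finitely many short words and subwords of solution words or their inverses. Add triangles recording this decomposition and the positions of these subwords in the solution words. Add $\mathcal X_0$ and saturate. Infinite orbits remain infinite, so we may assume that $U$ meets a solution word in the resulting diagram $\mathcal X$.

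**Markers.** Choose intervals of $U$ shrinking to a point of $U$. By (K5), the $t$-th interval contains a long unbordered subword $u_t$. Call *markers* all occurrences of $u_t^{\pm1}$ obtained from this one by sequences of bands, each of which contains the whole occurrence.

Markers do not overlap, since $u_t$ is unbordered and a reduced word cannot overlap its inverse. So there are finitely many for each $t$. The orbit of the limit point is dense in $U$, so the number of markers in solution words tends to infinity with $t$.

The markers divide the members of $\mathcal X$ into *gaps*. A *block* is a gap together with its adjacent markers.

The number of different blocks is bounded independently of $t$. Only $2|\mathcal X|$ blocks can touch an end of a word. Any other block can be carried by bands to a block that straddles a cut. Otherwise its finitely many copies would be invariant under all bands, and its markers would contain points of $U$ with finite orbits. Finally, each cut is straddled by at most two blocks.

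**The graph of blocks.** Let $\Theta_t$ have vertices $*,0,1$ and an edge labelled $u_t$ from $0$ to $1$. The vertex $*$ represents the ends of words. Add one edge for each different block, labelled by its gap, with endpoints determined by the adjacent markers. Inverse blocks give the same edge with opposite orientations. Each $X\in\mathcal X$ is spelled by a loop $\gamma_t(X)$ at $*$.

These loops have two properties.

First, the product of the three loops of a triangle cancels cyclically to a closed path of at most nine edges. The edges cancel along each leg as far as its last complete marker. What remains of each side is at most a gap, a marker, and a gap.

Second, the loops generate $\pi_1(\Theta_t,*)$. Let $P$ be the subgroup they generate. For a marker, let $\rho$ be the initial part of its loop that leads to its vertex $0$. Markers related by a band give the same coset $P\rho$, and all markers are connected by bands. Thus, for every initial part $\rho$ of one of the loops, $P\rho$ depends only on the end of $\rho$. Every edge has the form $\rho^{-1}\rho'$, so every loop at $*$ lies in $P$.

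**Repetition.** Pass to an infinite set of indices for which the $\Theta_t$ are identified by isomorphisms preserving:

- the three vertices and the marker edge;
- the types of the labels, and the readability of the blocks in each $Y\in\mathcal Y$;
- the first and last edges of each $\gamma_t(X)$;
- the set of closed paths of at most nine edges with trivial label.

Let $n_t(e)$ count the crossings of $e$ by the values of all unknowns. By Dickson's lemma, there are $i<j$ with $n_i(e)\le n_j(e)$ for every $e$, and with strict inequality for the marker edge. Let $\iota:\Theta_i\to\Theta_j$ be the isomorphism. Define $\alpha(X)$ as the label of $\iota\gamma_i(X)$, and $X^\circ$ as the label of $\iota^{-1}\gamma_j(X)$.

Both are variants of $X$, by the gluing rule, because consecutive blocks overlap in a marker. The first property shows that $\alpha$ preserves triangles. Inessential words contain no markers and are fixed. By the second property, $\iota^{-1}\gamma_j(X)$ is a product of loops $\gamma_i(X')^{\pm1}$. Reading this product before and after applying $\iota$ gives $X^\circ\in\langle\mathcal X\rangle$ and $\bar\alpha(X^\circ)=X$.

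Proposition 2 now yields a solution of length
$$\sum_e n_i(e)\,|\iota e|\;<\;\sum_e n_j(e)\,|\iota e|\;=\;N .$$

*From now on, no diagram has a minimal component with an essential interval.*

### 5.3 Free Pieces without Active Frames

**Lemma 7** *In every diagram, the words can be written as finite concatenations of inessential* fillers *and of essential* pieces *$z_1^{\pm1},\dots,z_r^{\pm1}$, such that the displayed occurrences of pieces straddle no cut and are invariant under bands. Substituting arbitrary words for the pieces therefore preserves all triangles.*

**Proof.** By (K6), the essential intervals form finitely many finite families. In each family, choose a subword representing one interval. Trim a short part from each end, larger than all the discrepancies between the ends of the bands involved. Transport this subword to the other intervals.

A closed sequence of bands acts on it by a reflection or by a short shift. A reflection is impossible in a reduced word, and a nonzero shift would make it periodic. So the transported occurrences are invariant. What lies between them is a finite product of inessential words. □

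**Lemma 8** *Let a long word $z$ be read along finitely many paths in Stallings graphs of small factors. Then $z$ has two different prefixes of the same type that lead to the same vertex on each path.*

**Proof.** Use a separate copy of the graph for each path. We may assume there is at least one path. Consider subwords $w$ of $z$ such that $|w|/|y|$ is infinite for every edge $y$ met by the paths while reading $w$. The word $z$ is one. Choose $w$ with a minimal set $E$ of edges met, and let $y$ be a longest edge in $E$.

The edge $y$ is crossed infinitely often in one direction, since otherwise a suitable subword of $w$ would avoid it. It suffices to find infinitely many positions in $w$ at which the paths visit only finitely many points of each edge of $E$. Let $P$ be the least period of $y$.

Suppose $P\geq|y|/8$. Take the position of a fixed critical factorization in each crossing of $y$. Suppose that at two of these positions a path is at different points of the same oriented edge. The word between these points is suffix-comparable with the left part of the factorization and prefix-comparable with its right part. By (K4), the points are at least $P$ apart. Since edges of $E$ have length at most $|y|$, there are finitely many such points.

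Suppose $P<|y|/8$. Then $y$ contains $p^r$, where $p$ is unbordered of length $P$ and $(r-1)P>|y|/2$. One power of $p$ in $w$ cannot contain this occurrence from two crossings of $y$. If it did, a power of $p$ would label a loop at the start of the occurrence. By closure under roots, $p$ would label a loop there too, which is impossible inside $y$.

So $w$ has infinitely many positions preceded by $p^{r-1}$ and followed by $p$ but not by $p^2$. Suppose that two of them give points at distance $d>0$ in one oriented edge. We cannot have $d<P$, as that would give a border of $p$. Nor can we have $2P\le d\le(r-1)P$. In that case the word between the points would be a suffix of $p^{r-1}$ beginning with $p$, and so would begin with $p^2$. Again there are finitely many points. □

Suppose that no frame is active. Apply Lemma 7 to $\mathcal X_0$, and choose a piece $z$ that occurs in a solution word. Each displayed occurrence of $z^{\pm1}$ in a listed membership $b\in B$ determines a path in the Stallings graph of $B$. Apply Lemma 8 to these paths, and delete from $z$ the part between the two prefixes. This substitution is admissible, so it gives a shorter solution.

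### 5.4 Free Pieces with an Active Frame

Finally, let $\mathcal G$ be an active frame. We fold a graph for it until a configuration repeats.

A subgraph of a graph for $\mathcal G$ is *inessential* if it contains $S$ and all its edges have inessential labels. By Lemma 5, its tame paths have inessential labels. Each of its components has complexity less than that of $\mathcal G$. Otherwise Lemma 3 would give $H\subseteq\Delta$, and $\mathcal G$ would be passive. Since $\mathcal G$ is simple, Lemma 4 applies to these components.

A *reduction* is a finite sequence of the following operations:

1. subdividing an edge, or undoing a subdivision;
2. folding an inessential subgraph completely;
3. identifying two essential edges with the same origin and label.

We carry out operation 3 by replacing one of the edges with an empty edge between their endpoints, and then folding the union of the inessential edges. By Lemma 4, a reduction produces another graph for $\mathcal G$.

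A path is *legal* if the word it spells is reduced. Reductions preserve legality and tameness.

**Lemma 9** *Every tame path becomes homotopic to a legal path after some reduction.*

**Proof.** A tame path is a finite concatenation of legal paths. It therefore suffices to make two legal tame paths coincide when they have the same origin and the same label.

Express the equality of their labels by a diagram containing the labels of their edges and of their subpaths in $S$. Apply Lemma 7, and subdivide the edges at the ends of the pieces. The two paths now spell the same sequence of pieces and fillers. Fold the union of the inessential edges, and proceed along the paths. Corresponding fillers coincide because that subgraph is folded. Corresponding pieces are identified by operation 3. □

**Pieces as paths.** Some entry of $\mathcal G$ shares an essential subword with a solution word or its inverse. Extend $\mathcal X_0$ by triangles recording this, and saturate to obtain $\mathcal X$. Apply Lemma 7. We will change only the pieces displayed in the entries of $\mathcal G$, which we call *moving*. At least one of them is displayed in a solution word.

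Let $G_0$ be the initial graph for $\mathcal G$, subdivided at the pieces. Let $Z_0$ consist of $S$, the fillers, and all vertices of $G_0$.

By Lemma 2, the translation between two occurrences of a piece in $G_0$ belongs to $H$. So their corresponding ends are joined by tame paths with trivial labels. By Lemma 9, a reduction identifies these ends. The occurrences themselves then coincide, because reading labels is injective. Thus each moving piece becomes a single legal path.

**A permanent subgraph.** Consider all further reductions, and all folded inessential subgraphs $Z$ of their results that contain the image of $Z_0$. Choose one that maximizes
$$-\chi(Z)=\operatorname{rank}H_1(Z)-\#\{\text{components of }Z\}.$$
This number is at most $n$.

Then $Z$ stays embedded under every later reduction. To see this, fold its image completely, obtaining $Z'$. The first homology of $Z$ injects into that of $Z'$, and the number of components cannot increase. By maximality, both numbers are unchanged. On each component, the old fundamental group is a free factor of the new one of the same rank, so the two are equal. Since both graphs are folded, $Z$ embeds in $Z'$.

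Maximality also shows that no short legal path leaves $Z$ and returns to it. Moreover, the short edges outside $Z$ contain no cycle, as in the proof of Lemma 4.

Construct successive reductions $G_1,G_2,\dots$ with the following properties:

- **(a)** The volume of $G_t$ tends to zero.
- **(b)** No edge leaving $Z$ begins with a letter that can be read in $Z$ at its origin.
- **(c)** The number of edges outside $Z$ is bounded.

For (a), use density to choose an equivalent frame with entries of arbitrarily small $\|\cdot\|$, and make their paths legal by Lemma 9. The images of the original entries are legal paths homotopic to products of these paths and of paths in $S$. So these paths, together with $S$, cover the graph.

For (b), fold each edge leaving $Z$ along $Z$ as far as possible. By Lemma 4, the part folded is inessential. Each step removes an edge or establishes (b) at one end of an edge, so the process stops.

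For (c), every vertex outside $Z$ is interior to the legal path of a moving piece. We may therefore suppress those of degree two, and all others have degree at least three. The bound follows because $\chi(G_t)$ and $\chi(Z)$ are fixed.

**Repetition.** Consider legal paths whose edges and interior vertices lie outside $Z$. Such a path is an *exit* if it starts in $Z$ and its last edge is its only long edge. It is a *link* if its first and last edges, possibly the same edge, are its only long edges. Their number is bounded, by (c) and the absence of short cycles.

Two exits have the same *germ* if they have the same origin and their labels have a long common prefix. By (b), and because there are no short returns to $Z$, a germ present in $G_t$ is present in every later graph. So the set of germs eventually stabilizes.

Hence infinitely many $G_t$ are related by isomorphisms that are the identity on $Z$ and preserve:

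- the types of the edges, and which edges are long;
- the germs of the exits;
- the readability of the links in each $Y\in\mathcal Y$.

Fix one such index $i$, and take another one $j>i$, with isomorphism $\iota:G_i\to G_j$. By (a), we can choose $j$ so large that $\|\iota e\|<\|e\|$ for every long edge $e$ of $G_i$ outside $Z$.

Let $\zeta_t(z)$ be the path of the moving piece $z$ in $G_t$. Define $\alpha(z)$ as the label of $\iota\zeta_i(z)$, and $z^\circ$ as the label of $\iota^{-1}\zeta_j(z)$. Leaving the other pieces and the fillers unchanged defines $\alpha(X)$ and $X^\circ$ for all $X\in\mathcal X$.

The map $\alpha$ preserves triangles by Lemma 7, and it fixes the inessential words. Since $z$ is essential, $\zeta_i(z)$ crosses a long edge outside $Z$. Thus $\|\alpha(z)\|<\|z\|$, and the total length of the solution words decreases.

Both $\alpha(X)$ and $X^\circ$ are variants of $X$. Each arises by replacing finitely many excursions from $Z$ with excursions that have the same type and the same germs at both ends. The new word is covered, with long overlaps, by subwords of $X$ and by images of links occurring in $X$. So the gluing rule applies.

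**The inverse substitution.** It remains to check that $X^\circ\in\langle\Delta,\mathcal X\rangle$ and $\bar\alpha(X^\circ)=X$.

Regard the pieces as formal letters. Let $\Pi$ be the free product of $\Delta$ with the free group on these letters. Lemma 7 assigns to each $X\in\mathcal X$ an element $\tilde X\in\Pi$. Put
$$\Lambda=\langle\Delta,\ \tilde X\ (X\in\mathcal X)\rangle\le\Pi .$$
Tame paths in $G_0$ have formal labels in $\Pi$, and tame loops at the root have formal labels in $\Lambda$.

For a displayed occurrence of $z^{\pm1}$ in $X$, let $\rho$ be the prefix of $\tilde X$ leading to the initial end of $z$. Bands preserve the coset $\Lambda\rho$, and they connect all displayed occurrences of $z$. So this coset depends only on $z$.

Choose an occurrence of the moving piece $z$ in $G_0$. Both $G_0$ and $G_i$ are graphs for $\mathcal G$. Hence $\iota^{-1}\zeta_j(z)$ is homotopic to the image of a tame path in $G_0$ between the ends of this occurrence. Let $V_z\in\Pi$ be the formal label of that path. Evaluating $V_z$ at the original pieces gives $z^\circ$. Evaluating it at their images under $\alpha$ gives $z$.

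The element $V_zz^{-1}$ is the formal label of a tame loop at the initial end of the chosen occurrence. Therefore $\rho V_zz^{-1}\rho^{-1}\in\Lambda$ for that occurrence, and hence for every displayed occurrence.

Now replace the moving pieces $z$ in $\tilde X$ by $V_z$, from right to left. Each replacement multiplies the word on the left by an element of $\Lambda$. The result is thus a word in $\Delta$ and the elements $\tilde X'$ with $X'\in\mathcal X$. Its two evaluations are $X^\circ$ and $X$, as required.

Proposition 2 gives a shorter solution in this last case as well. So $N$ must be standard, and Theorem 1 follows from Lemma 1. □

## 6. Conclusion

For bijective attributes, least common subsumers always exist, and the difficulty moves to comparing vocabularies. We have shown that reversible translations can be found whenever they exist, and that their absence can be detected, for the conditions listed in Corollary 1. More generally, equations with rational constraints in free groups remain decidable when several tuples of unknowns are required to be bases.

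The result has three limitations. Basis and factor constraints may not be negated. Membership in a subgroup with unknown generators is covered only when those generators are part of a basis, an assumption on which Lemmas 2 and 8 rely. Finally, the algorithm searches for proofs, so it comes with no complexity bound.

## References

Baumslag, G., Myasnikov, A., & Shpilrain, V. (2002). Open problems in combinatorial group theory, second edition. *Contemporary Mathematics, 296*, and the updated online list.

Benois, M. (1969). Parties rationnelles du groupe libre. *C. R. Acad. Sci. Paris, 269*.

Bestvina, M., Feighn, M., & Handel, M. (1997). Laminations, trees, and irreducible automorphisms of free groups. *Geometric and Functional Analysis, 7*.

Borgida, A., & Küsters, R. (1999). "What's not in a name?" Initial explorations of a structural approach to integrating large concept knowledge-bases. Technical report, Rutgers University.

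Clifford, A., & Goldstein, R. (2010). Subgroups of free groups and primitive elements. *Journal of Group Theory, 13*.

Dahmani, F., & Guirardel, V. (2010). Foliations for solving equations in groups: free, virtually free, and hyperbolic groups. *Journal of Topology, 3*.

Diekert, V., Gutiérrez, C., & Hagenah, C. (2005). The existential theory of equations with rational constraints in free groups is PSPACE-complete. *Information and Computation, 202*.

van den Dries, L., & Schmidt, K. (1984). Bounds in the theory of polynomial rings over fields. A nonstandard approach. *Inventiones Mathematicae, 76*.

Duval, J.-P. (1982). Relationship between the period of a finite word and the length of its unbordered segments. *Discrete Mathematics, 40*.

Gaboriau, D., Jaeger, A., Levitt, G., & Lustig, M. (1998). An index for counting fixed points of automorphisms of free groups. *Duke Mathematical Journal, 93*.

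Gaboriau, D., Levitt, G., & Paulin, F. (1994). Pseudogroups of isometries of ℝ and Rips' theorem on free actions on ℝ-trees. *Israel Journal of Mathematics, 87*.

Gersten, S. (1984). On Whitehead's algorithm. *Bulletin of the AMS, 10*.

Goldstein, R. (2006). An algorithm for potentially positive words in $F_2$. *Contemporary Mathematics, 421*.

Guba, V. (1986). Equivalence of infinite systems of equations in free groups and semigroups to finite subsystems. *Matematicheskie Zametki, 40*.

Howson, A. (1954). On the intersection of finitely generated free groups. *Journal of the London Mathematical Society, 29*.

Küsters, R., & Borgida, A. (2001). What's in an attribute? Consequences for the least common subsumer. *Journal of Artificial Intelligence Research, 14*. arXiv:1106.0238.

Levitt, G. (1994). Graphs of actions on ℝ-trees. *Commentarii Mathematici Helvetici, 69*.

Lothaire, M. (1983). *Combinatorics on Words*. Addison-Wesley.

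Lyndon, R., & Schupp, P. (1977). *Combinatorial Group Theory*. Springer.

Makanin, G. (1982). Equations in a free group. *Izvestiya Akad. Nauk SSSR, Ser. Mat., 46*.

Plandowski, W. (2004). Satisfiability of word equations with constants is in PSPACE. *Journal of the ACM, 51*.

Rips, E., & Sela, Z. (1994). Structure and rigidity in hyperbolic groups I. *Geometric and Functional Analysis, 4*.

Silva, P., & Weil, P. (2008). On an algorithm to decide whether a free group is a free factor of another. *RAIRO Theoretical Informatics and Applications, 42*.

Silva, P., & Weil, P. (2010). Automorphic orbits in free groups: words versus subgroups. *International Journal of Algebra and Computation, 20*. arXiv:0809.4386.

Stallings, J. (1983). Topology of finite graphs. *Inventiones Mathematicae, 71*.

Whitehead, J. H. C. (1936). On equivalent sets of elements in a free group. *Annals of Mathematics, 37*.
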